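# The Price of Limited Stochastic Policies in MDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov Decision Process (MDP) with imprecise rewards, the policy that minimizes the maximum regret may randomize over many actions in each state. Alizadeh, Traversi and Osmani proposed to allow at most $k$ actions per state. They observed that two or three actions lose little, and left the theoretical question open. We give nearly sharp bounds on the loss. It has a threshold at $k=b$, where $b$ is the largest number of linearly independent transition vectors at a state. For interval rewards and $k\ge b$, a polynomial-time rounding multiplies the maximum regret by at most $1+1/(k-b+1)$, which is optimal up to one action. For $k<b$ the worst-case factor is 2, as for deterministic policies. For an arbitrary reward polytope of dimension $d$, deterministic policies can lose a factor $d+1$. We prove that two actions per state already make the loss sublinear in $d$. With $k$ actions out of $m$, the worst-case exponent of $d$ is $1-(1-o(1))\ln k/\ln m$ as $m\to\infty$. No bound depends on the number of states or on the discount factor.

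**Keywords:** Markov Decision Process, Minimax Regret, Imprecise Rewards, Limited Stochastic Policy, Rounding, Hypercontractivity

## 1. Introduction

The rewards of a Markov Decision Process (MDP) often express preferences that are only partly known. An *MDP with imprecise rewards* (IRMDP) replaces the reward function by a set of candidates. The *minimax regret* criterion then selects the policy whose worst loss against the best policy in hindsight is smallest [1, 2]. This policy hedges between the candidates by randomizing, which makes it hard for a user to read and apply.

Alizadeh, Traversi and Osmani [3] gave an exact algorithm for the best deterministic policy. They also introduced *limited stochastic policies*, which use at most $k$ actions in each state. In their experiments two or three actions recover most of the gap between the deterministic and stochastic optima. They leave it to a future theoretical study to confirm this for some classes of problems [3, Section 5.4]. The quantity at stake is the ratio between the best maximum regret with $k$ actions per state and the best unrestricted one. We call it the *price* of the limitation.

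For $k=1$ the price is understood. With interval rewards, optimizing for the midpoints loses at most a factor 2 [4], even against randomized solutions [5]. With finitely many scenarios the worst factor is the number of scenarios [5]. For a reward polytope of dimension $d$, the standard arguments for constrained MDPs [6, 7] give an optimum that mixes $d+1$ deterministic policies, and keeping the $k$ heaviest loses a factor $(d+1)/k$. We know of no earlier bound for $k\ge2$ that improves on 2 for intervals, or on linear growth in $d$ for polytopes.

Several neighbouring questions have been studied. Sampling gives sparse strategies in matrix games, with an additive error [8]. Donovan et al. [9] show that a single-sink flow can be rerouted on $k\ge2$ arcs per node while its largest node load grows by a factor $1+1/(k-1)$. That theorem concerns deterministic routing and a common capacity, whereas a regret bound for all polytopes must control each state-action pair relative to its own frequency. Recent work considers small portfolios of complete policies [10, 11], and large menus of actions within which every choice is safe [12]. These works do not bound the price defined above.

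In this paper we bound the price from both sides (Table 1). Let $m$ be the number of actions per state, and let $b$ be the largest rank of the transition vectors at a state. In particular, $b$ is at most the largest number of successors of a state. Put

$$\theta(m,k)=\frac{\ln k}{\ln(c\,m\ln m)},\qquad c=2\cdot10^5. \tag{1}$$

| Reward set | $k<b$ | $k\ge b$ |
|---|---|---|
| Box | exactly $2$ | between $1+\frac1{k-b+2}$ and $1+\frac1{k-b+1}$ |
| Polytope | between $(d+1)^{1-\ln k/\ln b}$ and $m(2d)^{1-\theta(b,k)}$ | between $\frac mk$ and $\frac m{k-b+1}$ |

Table 1. Worst-case price for $2\le k<m$. In the lower left entry, the lower bound is for $d+1$ a power of $b$. The other entries are suprema over all $d$.

After the preliminaries (Section 2), we give a rounding algorithm for $k\ge b$ in Section 3. Section 4 proves the main theorem: in every IRMDP, whatever its transitions, the price is at most $(2d)^{1-\theta(m,k)}$. Section 5 constructs the instances behind the lower bounds and returns to the experiments of [3].

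## 2. Preliminaries

**Markov Decision Process.** An MDP has a finite state set $S$, nonempty action sets $A_s$ with $|A_s|\le m$, transitions $P(s'|s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\beta$. A stationary policy $\pi$ has a discounted *visitation frequency* $f(s,a)$, and we write $f(s)=\sum_af(s,a)$. These vectors form the polytope $\mathcal F$ of nonnegative solutions of

$$f(s')=\beta(s')+\gamma\sum_{s,a}P(s'|s,a)f(s,a)\qquad\forall s'\in S. \tag{2}$$

A state is *visited* if $f(s)>0$. Each $f\in\mathcal F$ is the frequency of the policy $\pi(s,a)=f(s,a)/f(s)$, completed by one arbitrary action at each unvisited state [13, Section 6.9]. We therefore also call $f$ a policy. Deterministic policies are denoted by $\sigma$ and their frequencies by $f^\sigma$. The convex hull of the $f^\sigma$ is $\mathcal F$.

The *branching rank* of the MDP is

$$b=\max_{s\in S}\ \operatorname{rank}\{P(\cdot|s,a):a\in A_s\}.$$

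**MDPs with Imprecise Rewards.** The reward vector $r$ belongs to a polytope $\mathcal R$ of affine dimension $d\ge1$. The set $\mathcal R$ is a *box* if it is a product of intervals $[l(s,a),u(s,a)]$. In that case $w=u-l$ is the vector of widths.

**Limited stochastic policies.** A policy $f$ is *$k$-limited* if each vector $f(s,\cdot)$ has at most $k$ nonzero entries. These policies form a compact set $\mathcal F_k$, which is not convex in general.

**Minimax Regret.** Define

$$R(f,r)=\max_{g\in\mathcal F}r\cdot(g-f),\qquad MR(f)=\max_{r\in\mathcal R}R(f,r),$$

$$MM=\min_{f\in\mathcal F}MR(f),\qquad MM_k=\min_{f\in\mathcal F_k}MR(f).$$

The price is $MM_k/MM$. The adversary policy $g$ can always be taken deterministic.

Let $V_r$ and $Q_r$ be the optimal value and Q-value functions for $r$. Equation (2) gives $R(f,r)=\sum_{s,a}f(s,a)(V_r(s)-Q_r(s,a))$. The coefficients are nonnegative, so for $x,f\in\mathcal F$,

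$$x\le Cf\quad\Longrightarrow\quad R(x,r)\le C\,R(f,r)\ \text{ for every } r. \tag{3}$$

For a box, maximizing coordinate by coordinate gives

$$\begin{aligned}\max_{r\in\mathcal R}r\cdot(g-f)&=l\cdot(g-f)+w\cdot(g-f)^+\\&=u\cdot(g-f)+w\cdot(f-g)^+\\&=u\cdot g-l\cdot f-w\cdot\min(f,g).\end{aligned} \tag{4}$$

We also recall the midpoint bound [4, 5]. Let $\sigma$ be optimal for the centre $r_0$ of a box. For $r\in\mathcal R$ we have $2r_0-r\in\mathcal R$, so every $f$ satisfies $r\cdot(f-f^\sigma)\le(2r_0-r)\cdot(f^\sigma-f)\le MR(f)$. Adding $R(f,r)$ shows that, for a box,

$$MM_1\le2\,MM. \tag{5}$$

## 3. Finding a near-optimal limited stochastic policy

In this section $k\ge b$, and we put $j=k-b+1$. We start from any $f\in\mathcal F$ and change the actions at each state without changing the flow that leaves it. Rounding errors then cannot propagate to other states.

**The local polytope.** For a visited state $s$, let $\mathcal Q_s$ be the set of vectors $x\ge0$ on $A_s$ that vanish wherever $f(s,\cdot)$ does and satisfy

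$$\sum_ax(a)P(\cdot|s,a)=\sum_af(s,a)P(\cdot|s,a). \tag{6}$$

Summing (6) over the next state gives $\sum_ax(a)=f(s)$. Replacing each $f(s,\cdot)$ by a point of $\mathcal Q_s$ therefore preserves (2).

The system (6) has rank at most $b$. Hence, if we fix some coordinates or bound them from above, a vertex of the resulting polytope has at most $b$ positive coordinates that are neither fixed nor at their upper bound.

**The rounding algorithm.** Suppose that $\mathcal R$ is a box. The *local loss* of $x$ at $s$ is

$$L_s(x)=\sum_al(s,a)\big(f(s,a)-x(a)\big)+\max_a\ w(s,a)\big(f(s,a)-x(a)\big)^+.$$

Every $\hat f\in\mathcal F$ satisfies

$$MR(\hat f)\le MR(f)+\sum_sL_s(\hat f(s,\cdot)). \tag{7}$$

Indeed, apply the first line of (4) to $\hat f$ and a deterministic $g$. The vector $(g-\hat f)^+$ has at most one nonzero entry per state, and that entry is at most $(g-f)^++(f-\hat f)^+$.

The algorithm is shown in Figure 1. It runs in polynomial time on rational data, because a point of an explicitly given polytope can be decomposed into vertices in polynomial time [14]. It never evaluates a maximum regret.

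```
Algorithm  rounding a policy f to k actions per state (j = k - b + 1)
for each state s where f uses more than k actions do
    number the used actions so that z_1 >= z_2 >= ..., where z_a = w(s,a) f(s,a)
    for i = 1, ..., j do
        Q_{s,i} := { x in Q_s : x(a) = f(s,a) for all a <= j with a != i }
        write f(s,.) as a convex combination of vertices of Q_{s,i}
    replace f(s,.) by the vertex of least local loss among those found
```

Fig. 1. Rounding algorithm for a box of rewards.

To pay for the local losses we need a lower bound on $MR(f)$ that is a sum over states. It comes from determinant weights, like those of the Markov chain tree theorem [15].

**Lemma 1.** *There are probability distributions $\mu_s$ on $A_s$ such that:*

*(i) $\mu_s(a)x(a)\le f(s,a)$ for every visited $s$, every $x\in\mathcal Q_s$ and every $a$;*

*(ii) $MR(f)\ge\sum_{s,a}w(s,a)f(s,a)(1-\mu_s(a))$.*

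*Proof.* Let $\pi$ be the policy of $f$ and $P_\pi$ its transition matrix. Put $D(\pi)=\det(I-\gamma P_\pi)$. This is positive for every policy, because $I-tP_\pi$ is invertible for $0\le t\le\gamma$. Row $s$ of $I-\gamma P_\pi$ is $\sum_a\pi(s,a)(e_s-\gamma P(\cdot|s,a))$, where $e_s$ is a unit vector. By multilinearity,

$$\mu(\sigma)=\frac{D(\sigma)}{D(\pi)}\prod_s\pi(s,\sigma(s))$$

is a distribution on deterministic policies. Let $\mu_s$ be the law of $\sigma(s)$.

Write $\pi^{s\to a}$ for $\pi$ with action $a$ imposed at $s$. Then $\mu_s(a)=\pi(s,a)D(\pi^{s\to a})/D(\pi)$. For $x\in\mathcal Q_s$, equation (6) says that the mixture $x/f(s)$ produces the same row $s$ as $\pi$. Therefore

$$\sum_{a:f(s,a)>0}\frac{\mu_s(a)x(a)}{f(s,a)}=\sum_a\frac{x(a)}{f(s)}\,\frac{D(\pi^{s\to a})}{D(\pi)}=1,$$

which proves (i).

By Cramer's rule $f(s)=D_s(\pi)/D(\pi)$, where $D_s$ is the determinant with row $s$ replaced by $\beta$. It does not depend on the action at $s$, and it is multilinear in the other rows. Applying the same rule to each $\sigma$ gives

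$$\mathbb E_\mu f^\sigma(s,a)=\pi(s,a)D_s(\pi)/D(\pi)=f(s,a).$$

Now average the second line of (4) over $g=f^\sigma$. The linear term vanishes, and $(f-f^\sigma)^+(s,a)=f(s,a)$ whenever $\sigma(s)\ne a$. This proves (ii). $\square$

**Theorem 1.** *Let $\mathcal R$ be a box and $k\ge b$. From any $f\in\mathcal F$, the algorithm produces $\hat f\in\mathcal F_k$ with the same state frequencies and*

$$MR(\hat f)\le\Big(1+\frac1{k-b+1}\Big)MR(f).$$

*Proof.* A vertex of $\mathcal Q_{s,i}$ has at most $(j-1)+b=k$ positive coordinates, so $\hat f\in\mathcal F_k$.

Fix a state changed by the algorithm. It uses at least $j+1$ actions. Choose $i$ uniformly in $\{1,\dots,j\}$, and then a vertex $x$ according to the convex combination computed for $i$. Given $i$, the mean of $x$ is $f(s,\cdot)$, so the first term of $L_s(x)$ has mean zero.

Put $\xi=x(i)/f(s,i)$ and $t=(1-\xi)^+\in[0,1]$. The other coordinates among the first $j$ are unchanged. The second term of $L_s(x)$ is thus at most

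$$\max(z_it,\ z_{j+1})\le z_{j+1}+(z_i-z_{j+1})\,t.$$

Lemma 1(i) gives $1-\mu_s(i)\xi\ge0$, and hence $t\le1-\mu_s(i)\xi$. It follows that $\mathbb E[t\mid i]\le1-\mu_s(i)$. Using $\sum_{i\le j}\mu_s(i)\le1-\mu_s(j+1)$, we obtain

$$\mathbb E L_s(x)\le\frac1j\sum_{i=1}^j\Big(z_i(1-\mu_s(i))+z_{j+1}\mu_s(i)\Big)\le\frac1j\sum_{i=1}^{j+1}z_i(1-\mu_s(i)).$$

The selected vertex does at least as well as this average, and unchanged states have loss zero. By Lemma 1(ii) the total loss is at most $MR(f)/j$. Inequality (7) completes the proof. $\square$

If the number of actions is limited only on average, no assumption on the transitions is needed.

**Proposition 1.** *Let $\mathcal R$ be a box and $n\ge1$ an integer. In any MDP, some policy uses at most $(n+2)|S|$ state-action pairs and has maximum regret at most $(1+1/n)MM$.*

*Proof.* Let $f$ be optimal. At each state, fix the $n$ coordinates of $f$ with the largest $z_a=w(s,a)f(s,a)$, or all of them if there are fewer. Maximize $l\cdot x$ over the $x\in\mathcal F$ that have these coordinates and the same state frequencies as $f$. There are $2|S|$ equations on the remaining coordinates, so an optimal vertex uses at most $(n+2)|S|$ pairs.

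The linear terms of the local losses have a nonpositive sum. The other term at $s$ is zero if all coordinates are fixed. Otherwise it is at most $z_{n+1}\le\frac1n\sum_{i\le n+1}z_i(1-\mu_s(i))$. Lemma 1(ii) and (7) give the result. $\square$

The local polytopes also give a bound for general reward sets.

**Proposition 2.** *If $b\le k\le m$, then for every $f\in\mathcal F$ there is $\hat f\in\mathcal F_k$ with $\hat f\le\frac m{k-b+1}f$. Hence $MM_k\le\frac m{k-b+1}MM$ for every $\mathcal R$.*

*Proof.* At a visited state, minimize $\sum_{a:f(s,a)>0}x(a)/f(s,a)$ over the $x\in\mathcal Q_s$ with $x\le(m/j)f(s,\cdot)$. The point $f(s,\cdot)$ is feasible and has value at most $m$. Suppose an optimal vertex had more than $k$ positive coordinates. Then $j$ of them would be at their upper bound and a further one would be positive, so its value would exceed $m$. This is impossible. The regret bound follows from (3). $\square$

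## 4. Theoretical analysis for arbitrary transitions and polytopes

When $k<b$, the flow leaving a state cannot in general be preserved, and distortions may multiply along a trajectory. We therefore argue globally. We draw a random menu of $k$ actions independently at every state, and then take the best policy that respects the menus. By duality, a bad set of menus has a certificate. A hypercontractive inequality shows that such certificates cannot exist for every draw.

Throughout this section $2\le k<m$, $\theta=\theta(m,k)\in(0,1)$ and $q=2-\theta$.

**Independent splitting.** A stationary policy can be split into a mixture of deterministic ones [7]. We need a splitting in which different states choose their actions independently. If no state with a choice can be visited twice, drawing $\sigma(s)$ from $\pi(s,\cdot)$ works, as in Kuhn's theorem [16]. With cycles the probabilities must be corrected.

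**Lemma 2.** *Let $f\in\mathcal F$ have policy $\pi$. There are distributions $\nu_s$, each supported within the support of $\pi(s,\cdot)$, such that $\mathbb Ef^\sigma=f$ when the actions $\sigma(s)\sim\nu_s$ are independent.*

*Proof.* Suppose first that $\beta>0$. For $\nu=(\nu_s)_s$, let $T_{s,a}(\nu)$ be the mean of $f^\sigma(s)$ when $\sigma(s)=a$ and the other actions are drawn independently from $\nu$. This function is continuous and at least $\beta(s)>0$. The map $\nu\mapsto\nu'$ given by

$$\nu'_s(a)=\frac{\pi(s,a)/T_{s,a}(\nu)}{\sum_{a'}\pi(s,a')/T_{s,a'}(\nu)}$$

sends a product of simplices continuously into itself. By Brouwer's theorem it has a fixed point, which has the required supports.

At this point $\bar f=\mathbb Ef^\sigma$ belongs to $\mathcal F$, and $\bar f(s,a)=\nu_s(a)T_{s,a}(\nu)$ is proportional to $\pi(s,a)$ at each state. Thus $\bar f$ is the frequency of $\pi$, that is, $\bar f=f$.

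For general $\beta$, keep $\pi$ fixed, approximate $\beta$ by positive distributions, and take a convergent subsequence of fixed points. All frequencies are continuous in $\beta$, so both conclusions pass to the limit. $\square$

**Random menus.** We next replace a distribution by a sparse one with the same mean. Rare actions need separate treatment, because ordinary sampling would multiply their probabilities by arbitrarily large factors.

**Lemma 3.** *Let $\nu$ be a distribution on at most $m$ actions. There is a random distribution $X$, taking finitely many values and supported on at most $k$ actions, such that $\mathbb EX=\nu$ and*

$$X\le\frac{24m}{\theta k}\,\nu,\qquad \operatorname{Var}(X\cdot\varphi)\le\frac{e^{3\theta}}k\operatorname{Var}_\nu(\varphi)\quad\text{for every real function }\varphi.$$

*Proof.* Discard actions of probability zero. Put $B=\lceil m/\lfloor k/2\rfloor\rceil$, so that $2m/k\le B\le4m/k$. Call $a$ *light* if $\nu(a)<\theta/(Bk)$, and *heavy* otherwise. The light actions have total mass $\lambda\le\theta/2$. Let $\nu'$ be $\nu$ conditioned on the heavy actions.

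*Construction.* Divide the light actions into $\lfloor k/2\rfloor$ groups of size at most $B$. Independently, each group selects at most one member, each member having probability $\theta/B$. Put $Z(a)=B\nu(a)/\theta<1/k$ for the selected actions, and $Z(a)=0$ otherwise. The number $N$ of selected actions satisfies $N\le k/2$ and $\mathbb EN\le\theta k/2$. The total mass $|Z|$ is at most $1/2$.

Given $Z$, put $n=k-N$. Represent the heavy actions by consecutive subintervals of $[0,1)$ of lengths $\nu'(a)$. Draw one independent uniform point in each interval $[(i-1)/n,i/n)$, for $i=1,\dots,n$. Let $Y$ be the empirical distribution of the corresponding actions, and set

$$X=Z+(1-|Z|)Y.$$

Its support has size at most $N+n=k$. We have $\mathbb E[Y\mid Z]=\nu'$, and $\mathbb EZ(a)=\nu(a)$ for light $a$. Hence $\mathbb EX=\nu$.

*Pointwise bound.* For a light action, $X(a)/\nu(a)\le B/\theta$. For a heavy action, $Y(a)\le\nu'(a)+2/n\le2\nu(a)+4/k$. Thus $X(a)/\nu(a)\le2+4B/\theta\le6B/\theta\le24m/(\theta k)$.

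*Variance.* Adding a constant to $\varphi$ changes neither variance, so assume $\nu'\cdot\varphi=0$. Then $\mathbb E[X\cdot\varphi\mid Z]=Z\cdot\varphi$. Independence of the groups gives

$$\operatorname{Var}(Z\cdot\varphi)\le\sum_{a\text{ light}}\frac B\theta\nu(a)^2\varphi(a)^2\le\frac1k\sum_{a\text{ light}}\nu(a)\varphi(a)^2.$$

Independence of the $n$ points gives $\operatorname{Var}(X\cdot\varphi\mid Z)\le\frac1n\,\nu'\cdot\varphi^2$. Since $1/n\le(1+2N/k)/k$, we have $\mathbb E(1/n)\le(1+\theta)/k$. By the law of total variance,

$$\operatorname{Var}(X\cdot\varphi)\le\frac{1+\theta}{k(1-\lambda)}\ \nu\cdot\varphi^2.$$

The heavy actions contribute zero to $\nu\cdot\varphi$, so Cauchy–Schwarz gives $\operatorname{Var}_\nu(\varphi)\ge(1-\lambda)\,\nu\cdot\varphi^2$. Finally, $(1+\theta)(1-\theta/2)^{-2}\le e^{3\theta}$. $\square$

**A hypercontractive inequality.** Deriving hypercontractivity from a variance bound and a pointwise bound, and then passing to products, is a classical method [17, 18]. We use two published facts about probability spaces, valid for $1<q<2$ and $q'=q/(q-1)$.

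- *Riesz–Thorin theorem* [19, Theorem 1.1.1]. If a linear operator on complex-valued functions has norm at most $N_0$ from $L^2$ to $L^2$ and at most $N_1$ from $L^1$ to $L^\infty$, then its norm from $L^q$ to $L^{q'}$ is at most $N_0^{2-2/q}N_1^{2/q-1}$.
- *Convexity inequality* [20]. Every $\varphi\in L^q$ satisfies

$$(\mathbb E\varphi)^2+(q-1)\|\varphi-\mathbb E\varphi\|_q^2\le\|\varphi\|_q^2. \tag{8}$$

**Lemma 4.** *Let each $\nu_s$ be a distribution on at most $m$ actions. Independently for each state $s$, draw $X_s$ from $\nu_s$ as in Lemma 3, and then draw $\sigma(s)$ from $X_s$. Write $X=(X_s)_s$. For all nonnegative functions $\varphi$ and $\psi$,*

$$\mathbb E[\varphi(\sigma)\psi(X)]\le\big(\mathbb E\,\varphi(\sigma)^q\big)^{1/q}\big(\mathbb E\,\psi(X)^q\big)^{1/q}.$$

*Proof.* Consider first one state, and let $(T\varphi)(X)=(X-\nu)\cdot\varphi$. By Lemma 3 we may take $N_0^2=e^{3\theta}/k$ and $N_1=24m/(\theta k)$. Both bounds also hold for complex functions, since $T$ has a real kernel. Put $\bar m=c\,m\ln m$, so that $k=\bar m^\theta$. Interpolation gives

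$$\|T\|_{q\to q'}^q\le\Big(\frac{e^{3\theta}}k\Big)^{1-\theta}\Big(\frac{24m}{\theta k}\Big)^\theta\le\Big(\frac{24e^3m}{\theta\bar m}\Big)^\theta.$$

Both $\theta$ and $1-\theta$ are at least $\ln2/\ln\bar m$, and one of them is at least $1/2$. Also $\ln\bar m\le(2+\ln c)\ln m$, because $m\ge3$. Therefore

$$\theta(1-\theta)\bar m\ge\frac{c\ln2}{2(2+\ln c)}\,m\ge24e^5m.$$

Using $(1-\theta)^{1-\theta}\ge e^{-\theta}$, we get

$$\|T\|_{q\to q'}^q\le e^{-2\theta}(1-\theta)^\theta\le(1-\theta)^{2-\theta}.$$

That is, $\|T\|_{q\to q'}\le q-1$.

Write $\varphi_0=\varphi-\mathbb E\varphi$ and $\psi_0=\psi-\mathbb E\psi$. By Hölder's inequality,

$$\mathbb E[\varphi\psi]=\mathbb E\varphi\,\mathbb E\psi+\mathbb E[(T\varphi_0)\psi_0]\le\mathbb E\varphi\,\mathbb E\psi+(q-1)\|\varphi_0\|_q\|\psi_0\|_q.$$

By Cauchy–Schwarz in $\mathbb R^2$ and (8), this is at most $\|\varphi\|_q\|\psi\|_q$.

For several states we use induction. Condition on the variables $(\sigma',X')$ of all states but one. The one-state inequality bounds the conditional expectation by $\|\varphi(\cdot,\sigma')\|_q\,\|\psi(\cdot,X')\|_q$. The induction hypothesis, applied to these two functions of $\sigma'$ and $X'$, gives the claim. $\square$

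**Sparsifying a policy.** Call a pair $(s,a)$ *randomized* in $f$ if $0<f(s,a)<f(s)$. The next theorem does not involve the rewards, so it controls all nonnegative costs at once.

**Theorem 2.** *Let $f\in\mathcal F$ use at most $m$ actions per state and have $K\ge1$ randomized pairs. For $2\le k<m$ there is $x\in\mathcal F_k$ with*

$$x\le K^{1-\theta(m,k)}f.$$

*Proof.* Take $\nu$ from Lemma 2 and draw $(X,\sigma)$ as in Lemma 4. The actions $\sigma(s)$ are independent with laws $\nu_s$. Let $E$ be the set of randomized pairs, and put $\varphi_e(\sigma)=f^\sigma(e)/f(e)$ for $e\in E$. Then $\mathbb E\varphi_e=1$.

Let $G(X)$ be the set of deterministic policies whose action at each state $s$ lies in the support of $X_s$. Every convex combination of their frequencies is $k$-limited. Let $C(X)$ be the least value of $\max_{e\in E}x(e)/f(e)$ over these combinations $x$. By the minimax theorem, there is a probability vector $y(X)$ on $E$ such that

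$$C(X)\le\sum_{e\in E}y_e(X)\varphi_e(\sigma)\qquad\forall\sigma\in G(X).$$

The policy $\sigma$ that we drew belongs to $G(X)$. We now use the subadditivity of $t\mapsto t^{1/q}$, then Lemma 4, and then concavity:

$$\mathbb E\,C(X)^{1/q}\le\sum_{e\in E}\mathbb E\big[y_e(X)^{1/q}\varphi_e(\sigma)^{1/q}\big]\le\sum_{e\in E}(\mathbb Ey_e)^{1/q}\le K^{1-1/q}. \tag{9}$$

Some outcome therefore has $C(X)\le C$, where $C=K^{q-1}=K^{1-\theta}$. Let $x$ be the corresponding combination. Then $x\le Cf$ on $E$.

It remains to check the other pairs. Every policy in $G(X)$ has positive probability under $\nu$, and $\mathbb Ef^\sigma=f$. Hence $x$ vanishes wherever $f$ does. Let $U$ be the set of visited states where $f$ uses a single action $a_s$, and put $\Delta=Cf-x$. For $s'\in U$, equation (2) gives

$$\Delta(s')=(C-1)\beta(s')+\gamma\sum_{e\in E}P(s'|e)\Delta(e)+\gamma\sum_{s\in U}P(s'|s,a_s)\Delta(s).$$

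The first two terms are nonnegative. Iterating this identity and using $\gamma<1$ gives $\Delta\ge0$ on $U$. $\square$

Theorem 2 implies our main result.

**Theorem 3.** *In every IRMDP with at most $m$ actions per state and a reward polytope of dimension $d$, for $2\le k<m$,*

$$MM_k\le(2d)^{1-\theta(m,k)}\,MM.$$

*If $2\le k<b$, we also have $MM_k\le m\,(2d)^{1-\theta(b,k)}\,MM$.*

*Proof.* Let $f$ be any policy. We first reduce its number of randomized pairs by the usual vertex argument [6]. Write $\mathcal R\subseteq r_0+\operatorname{span}(v_1,\dots,v_d)$. Maximize $r_0\cdot x$ over the $x\in\mathcal F$ that are supported within the support of $f$ and satisfy $v_i\cdot x=v_i\cdot f$ for all $i$. An optimal vertex $f'$ has $r\cdot f'\ge r\cdot f$ for all $r\in\mathcal R$, so $MR(f')\le MR(f)$.

The constraint columns of the positive coordinates of $f'$ are linearly independent. They vanish in the rows (2) of the states that $f'$ does not visit. If $f'$ uses $n_s$ actions at the visited state $s$, it follows that $\sum_s(n_s-1)\le d$. Thus $f'$ has at most $2d$ randomized pairs.

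If it has none, it is deterministic. Otherwise Theorem 2 and (3) apply. In both cases we obtain $x\in\mathcal F_k$ with $MR(x)\le(2d)^{1-\theta(m,k)}MR(f)$. Taking $f$ optimal proves the first bound.

For the second bound, Proposition 2 supplies $f\in\mathcal F_b$ with $MR(f)\le m\,MM$. We apply the same argument to this $f$, with $b$ in place of $m$. $\square$

When no state with a choice can be visited twice, the proof is an efficient algorithm. Take $\nu=\pi$, draw the menus, and solve one linear program for the least $C$ such that some $x\le Cf$ respects them. By (9) and Markov's inequality, $C\le4K^{1-\theta}$ with probability at least $1/2$. With cycles, Lemma 2 is only an existence statement.

## 5. Worst-case instances

We describe the instances as acyclic processes with undiscounted total reward. They can be converted to any $\gamma\in(0,1)$. Add an absorbing final state of reward zero, and insert states with one action and reward zero so that every other state can be reached at only one time $t$. Then multiply the rewards at time $t$ by $\gamma^{-t}$. This preserves regrets, $k$-limited policies, boxes, and the parameters $b$ and $d$.

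### 5.1. Polytopes

For $b\ge2$ and $h\ge1$, the *Tree IRMDP* is defined as follows:

- The states are the internal nodes of a complete $b$-ary tree of height $h$. The process starts at the root.
- Each state has $b$ actions, one leading to each child.
- In each of $b^h$ scenarios, the action entering one leaf has reward $-1$ and all other rewards are zero. The set $\mathcal R$ is the convex hull of the scenarios, so $d+1=b^h$.

**Proposition 3.** *For $k<b$, the Tree IRMDP has $MM_k/MM=(d+1)^{1-\ln k/\ln b}$.*

*Proof.* The maximum regret of a policy is the largest probability that it gives to a leaf. Hence $MM=b^{-h}$. A $k$-limited policy reaches at most $k^h$ leaves, and it can be uniform on that many. Hence $MM_k=k^{-h}$. $\square$

For $h=1$ and $m$ actions, all actions can lead directly to the final state. This gives branching rank 1 and price $m/k$, as in Table 1.

Let $\rho(d)$ be the supremum of the price over IRMDPs with at most $m$ actions per state and dimension at most $d$. Theorem 3 and Proposition 3, with $b=m$, give the following.

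**Corollary 1.** *For $2\le k<m$, the exponent $\alpha(m,k)=\limsup_{d\to\infty}\ln\rho(d)/\ln d$ satisfies*

$$1-\frac{\ln k}{\ln m}\ \le\ \alpha(m,k)\ \le\ 1-\frac{\ln k}{\ln(c\,m\ln m)}\ <\ 1.$$

*In particular, $1-\alpha(m,k)\sim\ln k/\ln m$ as $m\to\infty$, uniformly in $k$.*

### 5.2. Boxes

For $b=1$, take a single decision among $k+1$ actions with rewards in $[-1,0]$. By (4), $MR(f)=1-\min_af(s,a)$. The price is $1+1/k$, so Theorem 1 is exact in this case.

Now let $b\ge2$ and $k\ge b-1$. Put $n=k-b+2$, choose $h\ge2$, $\delta\in(0,1)$ and $W\ge0$, and put $J=(1-\delta)/n$. The *Gated IRMDP* is defined as follows:

- The *nodes* form a complete $b$-ary tree with $h$ levels. Actions at the last level end the process.
- Each node has $k+1$ actions. Its $b-1$ *side* actions have reward $-1$ and lead to distinct children. Its $n$ *main* actions have rewards in $[-1,0]$ and all lead to the remaining child.
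- Between a node and each child lies a *gate*. There, *continue* has reward 0, while *stop* has reward in $[-W,0]$ and ends the process.
- Let $p(v)$ be the probability that node $v$ is visited by the walk from the root that moves to each side child with probability $\delta/(b-1)$ and to the main child with probability $1-\delta$. Thus $\sum_vp(v)=h$.
- The initial state has two actions. *Enter* has reward 0, leads to the root with probability $1/h$, and otherwise ends the process. *Jump* has reward in $[J-W,J]$ and leads to each node $v$ with probability $p(v)/h$.

The branching rank is $b$. For large $W$, jumping and stopping are too risky for the decision maker, but the adversary can still use them.

**Theorem 4.** *Over IRMDPs with a box of rewards and branching rank $b\ge2$, the supremum of $MM_k/MM$ is at least $1+1/(k-b+2)$ for $k\ge b-1$. It equals 2 for every $k<b$.*

*Proof.* We use the Gated IRMDP and the last line of (4). Call a policy *plain* if it never jumps or stops. A plain policy has $l\cdot f=-1$, and its maximum regret does not depend on $W$.

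*A good stochastic policy.* Let $f$ be the plain policy that takes each side action with probability $\delta/(b-1)$ and each main action with probability $J$. Then $f(v)=p(v)/h$. A deterministic adversary $g$ that enters has $u\cdot g\le0$ and causes regret at most 1.

An adversary that jumps gains $J$ and has $g(v)\ge p(v)/h$ at every node. If it takes a side action at $v$, the term $u\cdot g$ decreases by $g(v)\ge Jp(v)/h$. If it takes a main action, the term $w\cdot\min(f,g)$ increases by $Jp(v)/h$. These deductions sum to at least $J$. Hence $MM\le1$.

*Plain $k$-limited policies.* Let $f$ be such a policy. Call a node *full* if $f$ is positive on all its main actions. At a full node some side action is unused, so $f$ does not visit the subtree below that action.

Consider the full nodes that have exactly $i$ full proper ancestors. None is an ancestor of another. To reach one of them, the walk defining $p$ must avoid an unused side action at each of the first $i$ full nodes it meets. Their total $p$-weight is therefore at most $(1-\delta/(b-1))^i$. Summing over $i$ gives

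$$\sum_{v\text{ full}}p(v)\le\frac{b-1}\delta.$$

Let $g$ jump, stop at every gate, and take at each node a main action on which $f$ is smallest. Then $u\cdot g=J$ and $g(v)=p(v)/h$. Only full nodes contribute to $w\cdot\min(f,g)$. Consequently

$$MR(f)\ge1+J-\frac{b-1}{\delta h}. \tag{10}$$

*General $k$-limited policies.* Let $f_W$ be optimal in $\mathcal F_k$ for the parameter $W$. Its maximum regret is bounded independently of $W$, since deterministic plain policies exist. Comparing it with a plain adversary at $r=l$ shows that its total frequency of jumping and stopping is $O(1/W)$. Along a subsequence, $f_W$ therefore converges to a plain policy in $\mathcal F_k$.

The box for $W$ contains the box for $W=0$. For the latter box the maximum regret is continuous in $f$, and (10) holds. Hence $\limsup_{W\to\infty}MM_k$ is at least the right side of (10).

Letting $h\to\infty$ and then $\delta\to0$ gives the lower bound $1+1/n$. For $k=b-1$ this is 2. Smaller values of $k$ can only increase the price, and (5) bounds it by 2. $\square$

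### 5.3. Comparison with the experiments

The observation of [3] is reported on their `Random-lim` instances. These have interval rewards, $n$ successors per state and $n(n+1)/2$ actions, so $b\le n$. By Theorem 1, $n-1+\lceil1/\varepsilon\rceil$ actions per state give a factor $1+\varepsilon$ on every such instance. With two successors, three actions guarantee a factor $3/2$ however many actions are available.

The observation does not extend to all MDPs. For each fixed $k$, Theorem 4 gives instances where $MM_k/MM$ approaches 2, while $MM_1/MM\le2$. On them, $k$ actions close an arbitrarily small part of the gap between deterministic and stochastic policies. What survives for every box is the average bound of Proposition 1.

## 6. Conclusions

The number of actions that a minimax-regret policy needs per state is governed by the branching rank $b$. For interval rewards, $b+\Theta(1/\varepsilon)$ actions are sufficient, and in the worst case necessary, to come within a factor $1+\varepsilon$ of the stochastic optimum as $\varepsilon\to0$. For general polytopes and fixed $m$, the price is bounded when $k\ge b$ and can grow as a power of the dimension when $k<b$. That power is strictly below one as soon as two actions are allowed, and trees attain it asymptotically.

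Three points remain open. The bounds for boxes differ by one action when $k\ge b\ge2$. The constant in (1) is large and has not been optimized, so the exponent is not determined for a fixed small $m$. Finally, we do not know how to attain the bound of Theorem 2 in polynomial time when the MDP has cycles.
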